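\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\II}{\mathrm{I\!I}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}

\title{Sharp Noise Thresholds for Wiener Process-Based\\ Local Intrinsic Dimension Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local intrinsic dimension (LID) estimators such as LIDL and FLIPD read the dimension of the data from its density after diffusion for a time $t$. Their bias is known in closed form on flat manifolds. On curved manifolds it is known to be $O(t)$, with an unspecified constant. We determine how small $t$ has to be. On a $d$-dimensional manifold of reach $\tau$, the worst bias caused by curvature is of order $d^2t/\tau^2$, and for uniform data we find the largest possible underestimate at every noise level, up to a factor $1-2/d$. For uniform data in $\RR^D$ with normalized log-volume $\Lambda$, rounding the estimate is guaranteed to work up to $t\asymp\tau^2/(d^2+\min\{\Lambda,D\})$, and no further. No processing of the density at the query point removes the term $d^2$, even with exponentially accurate input. Counting eigenvalues of the Hessian of the log-density replaces $d^2$ by $d$, and this order cannot be improved by any algorithm with approximate input.
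\end{abstract}

\section{Introduction}

Generative models have made it possible to estimate the dimension of very high-dimensional datasets near a given point. The data distribution $p_S$, supported on a manifold $S\subset\RR^D$, is perturbed by Gaussian noise of covariance $tI$, and a model learns the resulting density $\rho_t$. LIDL \citep{lidl} and FLIPD \citep{flipd} are based on the estimate
\begin{equation}\label{eq:def}
\hat d_t(x)=D+\beta_t(x),\qquad
\beta_t(x)=2t\,\partial_t\log\rho_t(x)=\frac{t\,\Delta\rho_t(x)}{\rho_t(x)}.
\end{equation}

Quantization of the data and instability of training keep $t$ away from zero, so the error at positive $t$ is what matters. \citet{wiener} computed it for a flat manifold $S=\RR^d$ with density $\psi$:
\begin{equation}\label{eq:flat}
\beta_t(x)=d-D+t\,\frac{\Delta(\psi*\phi_t^d)(x)}{\psi*\phi_t^d(x)},
\end{equation}
where $\phi^d_t$ is the density of $\mathcal N(0,tI_d)$. They left open the effect of curvature, the general effect of nearby manifolds, and the computability of the last term. On curved manifolds, the strongest bound we know of is that of \citet{seo}: $|\hat d_t-d|\le C_0t$ for $t\le t_0$. The numbers $C_0$ and $t_0$ are unspecified, and may depend on $d$, on $D$, and on higher derivatives of the manifold.

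Since $d$ is an integer, the decisive quantity is the time at which the error reaches $1/2$. A bound with unspecified constants does not locate this time, and these algorithms are meant for large $d$ and $D$. We locate it up to absolute constants, and then ask whether a different algorithm could tolerate more noise.

\paragraph{Contribution.}
\begin{enumerate}
\item We extend \eqref{eq:flat} to curved manifolds and derive explicit bounds on the bias that do not involve $D$. The lower bound holds for all $t>0$, and round spheres attain it up to a factor $1-2/d$ (Theorem~\ref{thm:main}).
\item We determine the critical noise level of LIDL and FLIPD jointly in the dimension, ambient dimension, reach and volume. When nearby manifolds are the dominant obstacle and $D$ is large, we also find its exact constant (Corollary~\ref{cor:critical}).
\item We prove that no algorithm reading only the curve $t\mapsto\rho_t(x)$ improves on the order $d^2t/\tau^2$ of the error (Theorem~\ref{thm:temporal}).
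\item We prove that the Hessian of $\log\rho_t$ gives the dimension, and therefore the bias, exactly, at noise levels larger by a factor of order up to $d$. This range is optimal (Theorems~\ref{thm:hessian} and~\ref{thm:barrier}).
\end{enumerate}

\section{Related work}

Small-bandwidth expansions of kernel integrals on submanifolds, including curvature terms, go back to \citet{hein} and \citet{coifman}. Explicit estimates in terms of the reach are known for volumes of balls \citep{nsw}, and have been developed for non-parametric dimension estimators by \citet{grillet} and \citet{lim}.

\paragraph{Estimators based on the diffused density.}
\citet{leung} proved that $\hat d_t(x)\to d$ on general submanifolds. \citet{seo} obtained the rate quoted above for connected manifolds of H\"older smoothness at least $4$, together with minimax rates for estimating $\hat d_t$ from samples. We do not study sampling error. \citet{brosse} describe the small-noise behavior of $\rho_t$ near boundaries and corners. Spectral estimators were proposed by \citet{stanczuk}, who use the score, and by \citet{osada}, who filters the spectrum of the Hessian of $\log\rho_t$. The estimator in Theorem~\ref{thm:hessian} is a hard-threshold version of the latter. What we add is the range of noise in which it is exact.

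\paragraph{Borrowed ideas.}
The integration by parts in Proposition~\ref{prop:formula} is the computation behind the monotonicity formula of \citet{huisken}, and we claim no novelty for it. Theorem~\ref{thm:hessian} uses the calculus of \citet{bakry}. Theorem~\ref{thm:temporal}(2) truncates a snowflake embedding in the sense of \citet{schoenberg}. Theorem~\ref{thm:barrier} adapts the soft covering idea of \citet{wyner}.

\section{Temporal and spatial algorithms}

\citet{wiener} call an algorithm \emph{isolated} when it relies only on the shape of $\rho_t$ near the query point. It is useful to divide this class further.

A \emph{temporal} algorithm with noise floor $t_0$ and accuracy $\varepsilon$ is any rule that estimates $d$ from the numbers $\log\rho_t(x)$ and $\beta_t(x)$, $t\ge t_0$, each given with an arbitrary error of at most $\varepsilon$. This covers FLIPD, any rule for choosing $t$ from the FLIPD curve, and any extrapolation of that curve to $t=0$. It also covers LIDL. The least-squares slope used by LIDL is a convex combination of difference quotients, hence a weighted average of $\beta_t(x)$, so bounds on $\beta_t$ apply to it too.

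A \emph{spatial} algorithm may also use the way $\rho_t$ varies in different directions around $x$. The spectral estimators are of this kind.

Lower bounds require $\varepsilon>0$. Indeed, $\rho_t(x)$ is analytic in $t>0$, so its exact values for $t\ge t_0$ determine all the others.

\section{Wiener process started on a curved manifold}

Throughout, a \emph{manifold} is a smooth compact submanifold $S\subset\RR^D$ without boundary, of dimension $1\le d<D$. It need not be connected. The distribution $p_S$ has a smooth positive density $\psi$ with respect to the volume on $S$, and $\rho_t=p_S*\phi_t^D$. We write $\Delta_S$ for the Laplace--Beltrami operator, $\II$ for the second fundamental form, and $H$ for its trace. The letters $c,C$ denote positive absolute constants.

For fixed $x$ and $t$, let $\EE$ denote expectation over $y\in S$ under the probability measure proportional to $e^{-|y-x|^2/2t}\,p_S(dy)$. This is the law of the starting point of a particle found at $x$ at time $t$. Differentiation under the integral gives
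\begin{equation}\label{eq:moments}
\hat d_t(x)=\frac{\EE|y-x|^2}{t},\qquad
J_t(x):=I+t\,\nabla^2\log\rho_t(x)=\frac{\operatorname{Cov}(y)}{t}.
\end{equation}
Let $(y-x)^\perp$ be the component of $y-x$ normal to $S$ at $y$. Appendix~\ref{app:bias} proves the following identity.

\begin{proposition}\label{prop:formula}
For all $t>0$ and $x\in\RR^D$,
\begin{equation}\label{eq:formula}
\beta_t(x)=d-D+t\,\EE\frac{\Delta_S\psi}{\psi}
+\EE\left[H\cdot(y-x)+\frac{|(y-x)^\perp|^2}{t}\right].
\end{equation}
\end{proposition}

The proof also applies to $S=\RR^d$ if $\psi$ and its first two derivatives are bounded. For $x\in S$ the last term then vanishes, and \eqref{eq:formula} becomes \eqref{eq:flat}.

We will bound the terms of \eqref{eq:formula} using three parameters.
\begin{itemize}
\item The number $\tau>0$ is a lower bound for the \emph{reach}: every point at distance less than $\tau$ from $S$ has a unique nearest point in $S$.
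\item The number $A=\max_S|\Delta_S\psi|/\psi$ measures non-uniformity.
\item The \emph{crowding} at $x\in S$ is the least $N\ge0$ such that
\begin{equation}\label{eq:crowding}
p_S(B(x,r))\le\psi(x)\,\omega_d\tau^d\,e^{Nr^2/\tau^2}\qquad\text{for all }r\ge\tau.
\end{equation}
\end{itemize}
Here balls are closed and $\omega_d$ is the volume of the unit ball of $\RR^d$. Crowding measures the mass on nearby sheets of $S$. It is always at most $\max\{0,-\log(\psi(x)\omega_d\tau^d)\}$. For uniform distributions it is also at most $2D$ (Lemma~\ref{lem:crowding}).

\section{From the closed form to noise thresholds}

\subsection{The error of LIDL and FLIPD}

Define
\begin{equation}
U_d(s)=\frac{d^2s}{2+\sqrt{4+d^2s^2}}\le\frac{d^2s}{4}.
\end{equation}
This is the positive root of $U=\frac s4(d^2-U^2)$. The first two parts of our main theorem are proved in Appendix~\ref{app:bias}, and the third in Section~\ref{sec:examples}.

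\begin{theorem}\label{thm:main}
Let $x\in S$.
\begin{enumerate}
\item For every $t>0$,
\[\hat d_t(x)-d\ge-At-U_d(t/\tau^2).\]
\item Suppose that
\begin{equation}\label{eq:range}
t\le\frac{\tau^2}{100(d+N)}\qquad\text{and}\qquad At\le d.
\end{equation}
Then
\[\hat d_t(x)-d\le At+2(d+2+At)^2\,t/\tau^2.\]
\item For the uniform distribution on a sphere of radius $\tau$ and dimension $d\ge3$, and every $t>0$,
\[\hat d_t(x)-d\le-(1-2/d)\,U_d(t/\tau^2).\]
\end{enumerate}
\end{theorem}

The term $At$ is already present in the flat case. To isolate the geometry, fix $\Lambda\ge0$ and consider the uniform distributions on $d$-dimensional manifolds in $\RR^D$ with reach at least $\tau$ and volume at most $e^\Lambda\tau^d\vol(\Sph^d)$, where $\Sph^d$ is the unit sphere. Let the \emph{critical time} $t_*$ be the supremum of those $T$ for which $|\hat d_t(x)-d|<1/2$ for all these distributions, all $x\in S$ and all $t\le T$. It is computed in Appendix~\ref{app:critical}.

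\begin{corollary}\label{cor:critical}
For all $D>d\ge1$ and $\Lambda\ge0$,
\[
\frac{\tau^2}{300\,(d^2+\min\{\Lambda,D\})}\le t_*\le\frac{C\tau^2}{d^2+\min\{\Lambda,D\}}.
\]
If $\Lambda/d^2\to\infty$ and $D/\Lambda\to\infty$, then $t_*=(2+o(1))\,\tau^2/\Lambda$.
\end{corollary}

\subsection{Limits of temporal algorithms}

One might hope to cancel the curvature bias by combining several noise levels. The next result, proved in Appendix~\ref{app:temporal}, shows that this is impossible in general. Tildes mark the quantities associated with $\tilde S$.

\begin{theorem}\label{thm:temporal}
There are uniform distributions on manifolds of reach at least $\tau$ and crowding at most $Cd$ with the following properties.
\begin{enumerate}
\item For integers $1\le k\le cd$, there are $S,\tilde S\subset\RR^{2d+1}$ of dimensions $d$ and $d-k$, and a point $x\in S\cap\tilde S$, such that for all $t\ge Ck\tau^2/d^2$,
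\[
|\log\rho_t(x)-\log\tilde\rho_t(x)|\le e^{-d},\qquad|\beta_t(x)-\tilde\beta_t(x)|\le e^{-d}.
\]
\item For even $d\ge4$, there are $S,\tilde S$ of dimensions $d$ and $d-2$ in a common Euclidean space such that for \emph{all} $x\in S$, $\tilde x\in\tilde S$ and $t\ge C\tau^2/d^2$,
\[
1\le\tilde\rho_t(\tilde x)/\rho_t(x)\le1+4\exp\left(-c\min\{d^2t/\tau^2,\,d\}\right).
\]
\end{enumerate}
\end{theorem}

In the first part, a temporal algorithm with accuracy $e^{-d}$ and noise floor at least $Ck\tau^2/d^2$ may receive the same input from both manifolds. It then errs by at least $k/2$ on one of them. Hence, for $C\tau^2/d^2\le t_0\le c\tau^2/d$, every such algorithm with noise floor $t_0$ has worst-case error at least of order $d^2t_0/\tau^2$. By Theorem~\ref{thm:main}, FLIPD evaluated at $t_0$ attains this order. The second part shows that the obstruction is not confined to exceptional points.

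\subsection{Removing the bias}

Spatial algorithms can do better. Let $L$ be the maximum over $S$ of the operator norm of the Riemannian Hessian of $\log\psi$. The next two theorems are proved in Appendix~\ref{app:spatial}.

\begin{theorem}\label{thm:hessian}
Let $x\in S$, and assume \eqref{eq:range} and $Lt\le1/100$. Then $d$ eigenvalues of $J_t(x)$ are at least $0.8$, and the remaining $D-d$ lie in $[0,0.1]$.
\end{theorem}

In this range the whole bias in \eqref{eq:formula} can be computed from the score and its Jacobian at one point and one time. It equals $\hat d_t(x)$ minus the number of eigenvalues of $J_t(x)$ above $1/2$. For uniform data the range includes all $t\le c\tau^2/(d+\min\{\Lambda,D\})$. Beyond times of order $\tau^2/(d+N)$, even an approximation of the entire function $\rho_t$ may be insufficient.

\begin{theorem}\label{thm:barrier}
For $n\ge\max\{d,C\}$ there are uniform distributions on manifolds $S\subset\tilde S\subset\RR^{d+n+2}$, of dimensions $d$ and $d+n$, reach at least $\tau$ and crowding at most $Cn$, with the following property. For every $t\ge C\tau^2/n$,
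\[|\rho_t/\tilde\rho_t-1|\le e^{-n/100}\]
on a set that contains the $\tau$-neighborhood of $\tilde S$ and has $\tilde\rho_t$-probability at least $1-e^{-n/100}$.
\end{theorem}

\subsection{Examples}\label{sec:examples}

We take $\tau=1$ and write $u=|y-x|^2/2$.

\paragraph{Uniform distribution on a sphere.}
On $\Sph^d$ we have $|(y-x)^\perp|=u$ and $H\cdot(y-x)=-du$. Put $b=d-\hat d_t(x)$. Since $\EE u=t(d-b)/2$, formula \eqref{eq:formula} reads
\begin{equation}\label{eq:sphere}
b=d\,\EE u-\frac{\EE u^2}{t}=\frac t4(d^2-b^2)-\frac{\Var u}{t}.
\end{equation}
Let $d\ge3$. The variable $v=u/t$ has density proportional to $v^{d/2-1}e^{-v}(2-tv)_+^{d/2-1}$. Increasing $t$ multiplies this density by a nonincreasing function of $v$. Therefore $\hat d_t=2\EE v$ is nonincreasing in $t$, and it tends to $d$ as $t\to0$. It follows that $b\ge0$ and
\[\Var u=t^2\partial_t\EE u\le t^2(d-b)/2.\]
By \eqref{eq:sphere} we have $b\le U_d(t)$, and then
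\[
b\ge\frac t4(d-b)(d+b-2)\ge\Big(1-\frac2d\Big)\frac t4(d^2-b^2)\ge\Big(1-\frac2d\Big)U_d(t).
\]
This proves Theorem~\ref{thm:main}(3).

\paragraph{Union of many parallel spheres.}
Let $F$ consist of $M\ge3$ points with mutual distances in $[2,\ell]$, where $\ell\le3$, and take the uniform distribution on $S=\Sph^d\times F$. Nearest points in a product are found factor by factor, so the reach is at least $1$. The odds that $y$ lies on a different sphere than $x$ are at least $(M-1)e^{-\ell^2/2t}$, and in that event $|y-x|\ge2$. Consequently,
\begin{equation}\label{eq:parallel}
\hat d_t(x)\ge\frac2t\ge\frac49\log(M-1)\qquad\text{at}\qquad t=\frac{\ell^2}{2\log(M-1)}.
\end{equation}
If $\log(M-1)\ge4d$, rounding fails at this time at every point of $S$.

\section{Conclusions}

Curvature and nearby manifolds impose separate limits on LIDL and FLIPD, at times of order $\tau^2/d^2$ and $\tau^2/N$. The first limit is shared by all temporal algorithms, and spatial information moves it to $\tau^2/d$. The second applies to spatial algorithms as well.

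Apart from the constants in Theorem~\ref{thm:main}(1) and in the last claim of Corollary~\ref{cor:critical}, ours are not optimized. In particular, the best constant for overestimation remains open. Our upper bounds concern the exact diffused density on manifolds without boundary. Extending them to quantized data, and to the errors of a trained model, would be a natural next step.

\appendix

\section{Quoted results and notation}

\begin{fact}[\citealp{federer}, Theorem 4.18]\label{fact:reach}
A manifold $S$ has reach at least $\tau$ if and only if $|(y-x)^\perp|\le|y-x|^2/(2\tau)$ for all $x,y\in S$.
\end{fact}

\begin{fact}[\citealp{bakry}; with boundary, \citealp{km}]\label{fact:poincare}
Let $(\Omega,g)$ be a compact connected Riemannian manifold with smooth, locally convex boundary, carrying the probability measure $\nu$ proportional to $e^{-W}\vol$. If $\Ric+\Hess W\ge Kg$ with $K>0$, then $\Var_\nu h\le K^{-1}\int|\nabla h|^2d\nu$ for all smooth $h$.
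\end{fact}

\begin{fact}[\citealp{jl}, applied to a simplex]\label{fact:jl}
If $0<\varepsilon\le1$ and $M\le e^{c\varepsilon^2n}$, then $\RR^n$ contains $M$ points with mutual distances in $[2,2+\varepsilon]$.
\end{fact}

\begin{fact}[\citealp{ball}, Lemma 2.2]\label{fact:cap}
Two independent uniform points of $\Sph^n$ are at distance less than $1$ with probability at most $e^{-n/8}$.
\end{fact}

Dilating space by a factor $a$ and time by $a^2$ preserves $\hat d_t$, $J_t$, $N$, $At$, $Lt$ and $t/\tau^2$. We therefore assume $\tau=1$ in the upper bounds. In the constructions it suffices to obtain reach at least an absolute constant.

From now on, $\nabla$ and $\Hess$ are taken on $S$, whose metric is $g$. For $x\in S$ put
\[r=|y-x|,\qquad u=r^2/2,\qquad w=|(y-x)^\perp|.\]
Then
\begin{equation}\label{eq:u}
|\nabla u|^2=2u-w^2,\qquad\Hess u=g+\II\cdot(y-x),\qquad\Delta_Su=d+H\cdot(y-x).
\end{equation}
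Fact~\ref{fact:reach} gives $w\le u$. Applied along geodesics, it gives $|\II(v,v)|\le1$ for unit $v$, so $|H|\le d$. By polarization $|\II(v,v')|\le1$ for orthonormal $v,v'$. The Gauss equation then bounds the sectional curvatures by $2$ in absolute value. Thus
\begin{equation}\label{eq:geom}
|H\cdot(y-x)|\le dw\le du,\qquad\|\Hess u-g\|_{\rm op}\le u,\qquad\|\Ric\|_{\rm op}\le2d.
\end{equation}

\section{Bias on a curved manifold}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
The identities \eqref{eq:u} hold for every $x\in\RR^D$, and give
\[
t\,\Delta_Se^{-u/t}=\Big(\frac{2u-w^2}{t}-d-H\cdot(y-x)\Big)e^{-u/t}.
\]
Multiply by $\psi$, integrate, and move $\Delta_S$ onto $\psi$ by Green's formula. After division by $Z_t=\int e^{-u/t}dp_S$, the claim follows from \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Put $b=d-\hat d_t(x)$; we may assume $b>0$. By \eqref{eq:formula}, \eqref{eq:geom} and Jensen's inequality,
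\[b\le At+d\,\EE w-(\EE w)^2/t.\]
The function $s\mapsto ds-s^2/t$ increases on $[0,dt/2]$, and $\EE w\le\EE u=t(d-b)/2$. Hence
\[b\le At+\tfrac t4(d^2-b^2).\]
If $b\ge U_d(t)$, the right side is at most $At+U_d(t)$. Otherwise there is nothing to prove.
\end{proof}

The bound just proved also shows that distant points carry little weight.

\begin{lemma}\label{lem:tail}
Let $\eta(s)=\frac s2\log\frac1s+\frac98s$. If $dt\le1$ and $At\le d$, then
\begin{equation}\label{eq:Z}
Z_t\ge\psi(x)\,\omega_d\,e^{-\eta(dt)/t}.
\end{equation}
Under \eqref{eq:range}, moreover, $\EE[r^4;\,r>1]\le t^3$.
\end{lemma}

\begin{proof}
The ratio $Z_t/(2\pi t)^{d/2}$ tends to $\psi(x)$ as $t\to0$. Its logarithmic derivative is $(\hat d_t-d)/(2t)\ge-A/2-d^2/8$. Since $\omega_d\le(2\pi e/d)^{d/2}$, we obtain
\[Z_t\ge\psi(x)\,\omega_d\,(dt/e)^{d/2}\,e^{-At/2-d^2t/8},\]
which implies \eqref{eq:Z}.

Now assume \eqref{eq:range}. Then $\eta(dt)\le\eta(0.01)\le0.04$, $2N\le0.02/t$ and $4\le e^{0.02/t}$. Apply \eqref{eq:crowding} to the shells $j<r^2\le j+1$, and use $(j+1)^2\le4^j$:
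\[
\EE[r^4;\,r>1]\le e^{0.04/t}\sum_{j\ge1}(j+1)^2e^{N(j+1)-j/(2t)}
\le e^{0.04/t}\sum_{j\ge1}e^{-0.46j/t}\le2e^{-0.42/t}.
\]
This is at most $t^3$ because $1/t\ge100$.
\end{proof}

\begin{lemma}\label{lem:fourth}
Let $m=(\EE u^2)^{1/2}/t$. For all $t>0$ and $0<\ell<2$,
\begin{gather}
\hat d_t(x)-d\le At+(dm+m^2)\,t,\label{eq:upper}\\
(2-\ell-dt)\,m^2\le(d+2+At)\,m+At+2t^{-2}\,\EE[u^2;\,u>\ell].\label{eq:fourth}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:formula}, \eqref{eq:geom} and $\EE u\le tm$. For the second, note that
\[t^2\Delta_S\big((u+t)e^{-u/t}\big)=\big((u-t)|\nabla u|^2-tu\,\Delta_Su\big)e^{-u/t}.\]
Green's formula, \eqref{eq:u} and \eqref{eq:geom} give
\begin{align*}
\EE[u|\nabla u|^2]&=t\,\EE\big[|\nabla u|^2+u\,\Delta_Su\big]+t^2\,\EE\Big[(u+t)\frac{\Delta_S\psi}{\psi}\Big]\\
&\le t(d+2+At)\,\EE u+dt\,\EE u^2+At^3.
\end{align*}
Where $u\le\ell$ we have $|\nabla u|^2\ge(2-\ell)u$. The left side is therefore at least $(2-\ell)\EE u^2-2\EE[u^2;\,u>\ell]$. Divide by $t^2$.
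\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Take $\ell=1/2$ in \eqref{eq:fourth}. By Lemma~\ref{lem:tail},
\[1.49\,m^2\le(d+2+At)\,m+At+1.\]
If $m>d+2+At$, then $m>3$, and dividing by $m$ gives $1.49\,m\le\frac43(d+2+At)$, a contradiction. So $m\le d+2+At$, and \eqref{eq:upper} finishes the proof.
\end{proof}

\section{The critical time}\label{app:critical}

\begin{lemma}\label{lem:crowding}
For the uniform distribution on a manifold of volume at most $e^\Lambda\vol(\Sph^d)$, we have $\psi\omega_d\ge e^{-\Lambda-2d}$ and $N\le\min\{\Lambda+2d,\,2D\}$.
\end{lemma}

\begin{proof}
The claims involving $\Lambda$ follow from $\vol(\Sph^d)=(d+1)\omega_{d+1}\le2(d+1)\omega_d\le e^{2d}\omega_d$.

Let $V(r)=\vol(S\cap B(x,r))$. For $0<r\le1$, the coarea formula and the divergence theorem give
\[
r(1-r^2/4)\,V'(r)\le\int_{S\cap\partial B(x,r)}|\nabla u|=\int_{S\cap B(x,r)}\Delta_Su\le d(1+r^2/2)\,V(r).
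\]
Thus $rV'/V\le d(1+r^2)$. Since $V(r)\sim\omega_dr^d$ at $0$, we get $V(1)\le e^{d/2}\omega_d$, for every center in $S$. For $r\ge1$, a maximal $1$-separated subset of $S\cap B(x,r)$ has at most $(2r+1)^D$ points. Hence $V(r)\le(2r+1)^De^{d/2}\omega_d\le e^{2Dr^2}\omega_d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
Put $\Lambda_0=\min\{\Lambda,D\}$. If $t\le1/(300(d^2+\Lambda_0))$, then \eqref{eq:range} holds by Lemma~\ref{lem:crowding}. Theorem~\ref{thm:main} bounds the absolute error by $18d^2t<1/2$. This proves the lower bound on $t_*$.

For the upper bound, first consider the sphere. If $d\ge3$, then $U_d(t)\ge d^2t/(4+dt)$ shows that the error at $t=12/d^2$ is at least $3(d-2)/(d+3)\ge1/2$. If $d\le2$, then $\hat d_t\le4/t$ shows that rounding fails at $t=8$. So $t_*\le32/d^2$, which suffices when $\Lambda_0/d^2$ is bounded by an absolute constant.

If $\Lambda_0/d^2$ is large, then $D-d-1\ge\Lambda_0/2$. Fact~\ref{fact:jl} with $\varepsilon=1$ provides $M=\lfloor e^{c\Lambda_0}\rfloor\le e^\Lambda$ points in $\RR^{D-d-1}$, with $\log(M-1)\ge4d$. Now \eqref{eq:parallel} gives $t_*\le C/\Lambda_0$.

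For the last claim, fix $0<\varepsilon<1$. Eventually we may take $M=\lfloor e^\Lambda\rfloor$ and $\ell=2+\varepsilon$ in \eqref{eq:parallel}, so $\limsup\Lambda t_*\le(2+\varepsilon)^2/2$. Conversely, let $t\le(2-2\varepsilon)/\Lambda$. Then $d^2t\to0$ uniformly in this range. By \eqref{eq:Z} and Lemma~\ref{lem:crowding}, eventually
\[
\EE[u^2;\,u>2-\varepsilon]\le\frac{4e^{-(2-\varepsilon)/t}}{Z_t}\le4\exp\Big(-\frac{\varepsilon-2dt-\eta(dt)}{t}\Big)\le t^2.
\]
Inequality \eqref{eq:fourth} with $\ell=2-\varepsilon$ gives $m\le Cd/\varepsilon$. By \eqref{eq:upper} and Theorem~\ref{thm:main}(1), the absolute error is at most $Cd^2t/\varepsilon^2\to0$. Thus $\liminf\Lambda t_*\ge2-2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\section{Manifolds with matching distance distributions}\label{app:temporal}

The curve $t\mapsto\rho_t(x)$ depends only on $D$ and on the law of $u$ under $p_S$. We construct manifolds of different dimensions for which these laws nearly coincide.

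\begin{proof}[Proof of Theorem~\ref{thm:temporal}(1)]
\emph{Construction.} Put $\kappa=k/(d-1)\le1$ and $\delta=C_1\sqrt\kappa$, where $C_1\ge1$ is a large absolute constant. Fix a smooth $\chi\colon\RR\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Define
\[\theta(a)=\chi(a/\delta)\,\theta_0(a),\qquad\theta_0(a)=\arccos\big((\delta/a)^\kappa\big),\]
with $\theta(a)=0$ for $a\le2\delta$. For $a\ge2\delta$ we have $\theta_0^2\le2\kappa\log(a/\delta)$ and $\tan^2\theta_0\ge4^\kappa-1\ge\kappa$. Therefore
\[
a\theta_0'=\kappa\cot\theta_0\le\sqrt\kappa,\qquad
|a(a\theta_0')'|=\kappa^2\cot\theta_0\,(1+\cot^2\theta_0)\le2\sqrt\kappa.
\]
It follows that
\begin{equation}\label{eq:theta}
\theta/a+|\theta'|+a|\theta''|\le C\sqrt\kappa/\delta=C/C_1.
\end{equation}
Writing $\theta=\theta(|v|)$, consider the smooth maps
\begin{align*}
\Phi(p_0,v)&=(p_0,\ v\cos\theta,\ |v|\sin\theta),&&(p_0,v)\in\RR\times\RR^d,\\
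\tilde\Phi(p_0,v)&=(p_0,\ v\cos\theta,\ v\sin\theta),&&(p_0,v)\in\RR\times\RR^{d-k}.
\end{align*}
Let $S=\Phi(\Sph^d)$ and $\tilde S=\tilde\Phi(\Sph^{d-k})$. After padding with zeros, both lie in the unit sphere of $\RR^{2d+1}$ and contain $x=(1,0,\dots,0)$.

\emph{Reach and crowding.} The function $|v|$ has gradient of norm $1$ and Hessian of operator norm at most $1/|v|$. By \eqref{eq:theta}, we can thus fix $C_1$ so that $|\theta'|\le1$ and, on the unit ball, each map differs from the inclusion $(p_0,v)\mapsto(p_0,v,0)$ by a map whose first two derivatives have operator norm at most $0.1$.

For $p,q$ on the sphere we then have $|\Phi(q)-\Phi(p)|\ge0.9|q-p|$. The normal part of $q-p$ at $p$ has length $|q-p|^2/2$. By Taylor's formula, $\Phi(q)-\Phi(p)$ is within
\[(0.55+0.05)\,|q-p|^2\le|\Phi(q)-\Phi(p)|^2\]
of the tangent space at $\Phi(p)$. By Fact~\ref{fact:reach}, the reach is at least $1/2$. The volume is at most $1.1^d\vol(\Sph^d)$, so the crowding is at most $Cd$. The same argument applies to $\tilde S$.

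\emph{Distances.} Use coordinates $(p_0,v)=(\cos s,\ \sigma\sin s)$, with $|\sigma|=1$ and $0\le s\le\pi$. On both manifolds $u=1-\cos s$. The induced metrics are
\[
\zeta^2\,\mathrm ds^2+\sin^2s\,\cos^2\theta\;\mathrm d\sigma^2
\qquad\text{and}\qquad
\zeta^2\,\mathrm ds^2+\sin^2s\;\mathrm d\sigma^2,
\]
with the same factor $\zeta=(1+\sin^2s\,\cos^2s\;\theta'(\sin s)^2)^{1/2}\in[1,2]$. The densities of $s$ are therefore proportional to
\[f=\delta^{-k}\zeta\,(\sin s\cos\theta)^{d-1}\qquad\text{and}\qquad\tilde f=\zeta\sin^{d-k-1}s.\]
Where $\sin s\ge3\delta$ we have $\cos^{d-1}\theta=(\delta/\sin s)^k$, so $f=\tilde f$. The remaining set has length at most $3\pi\delta$, and on it both functions are at most $2\cdot3^{d-1}\delta^{d-k-1}$. Hence
\[\int|f-\tilde f|\le2\pi\,3^d\delta^{d-k}.\]

Let $K\ge2$ be another large absolute constant. Choose $c$ in the statement so that $K\delta\le1$ and $k\le d/2$. Put $I_t=\int fe^{-u/t}$ and $\tilde I_t=\int\tilde fe^{-u/t}$. For $K^2\delta^2/d\le t\le\infty$,
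\[\tilde I_t\ge e^{-d}\int_0^{K\delta}(s/2)^{d-k-1}\,\mathrm ds\ge\frac{e^{-d}}{d}\,(K\delta/2)^{d-k}.\]
Thus $\int|f-\tilde f|\le\varepsilon\tilde I_t$, where $\varepsilon=2\pi d\,(3e)^d(2/K)^{d/2}$. We fix $K$ so that $\varepsilon\le e^{-d}/(10d^2)$ for all $d$.

Since $\rho_t(x)=(2\pi t)^{-D/2}I_t/I_\infty$, and likewise for $\tilde\rho_t(x)$, their logarithms differ by at most $4\varepsilon$. Next, $\hat d_t(x)=I_t^{-1}\int(2u/t)e^{-u/t}f$, where $(2u/t)e^{-u/t}\le1$, and both estimates are at most $4/t\le4d^2$. This gives
\[|\beta_t(x)-\tilde\beta_t(x)|\le2\varepsilon(1+4d^2)\le e^{-d}.\]
Finally, $K^2\delta^2/d\le Ck/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temporal}(2)]
\emph{Projective spaces.} Let $d=2n$. Realize $\mathbb{CP}^m$ as the set of rank-one orthogonal projections of $\mathbb C^{m+1}$, inside the Euclidean space of Hermitian matrices. For two such projections put $\gamma=\operatorname{tr}(xy)\in[0,1]$, so that $|y-x|^2/2=1-\gamma$. The tangential part of $x$ at $y$ is $yx(I-y)+(I-y)xy$, which gives $|\nabla\gamma|^2=2\gamma(1-\gamma)$. For uniform $y$, the variable $\gamma$ has the law $\mathrm{Beta}(1,m)$, that is,
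\begin{equation}\label{eq:beta}
\Pr(1-\gamma\le s)=s^m,\qquad0\le s\le1.
\end{equation}
Take $S=\mathbb{CP}^n$. By \eqref{eq:u} we have $w^2=2u^2$, so its reach is $1/\sqrt2$.

\emph{Construction.} Expand $(1-\gamma)^{-1/n}=\sum_{j\ge0}q_j\gamma^j$. The coefficients are positive and decreasing, with $q_0=1$ and $jq_j=\frac1n\sum_{i<j}q_i$. Therefore
\[Q:=\sum_{j<n}q_j=\prod_{j=1}^{n-1}\Big(1+\frac1{nj}\Big)\le e,\qquad jq_j\le\frac Qn\quad(j\le n).\]
Define
\[f(\gamma)=(1-\gamma)\sum_{j<n}q_j\gamma^j=1-\sum_{j=1}^np_j\gamma^j.\]
The $p_j$ are nonnegative and sum to $1$. Let $\tilde S$ be the image of $\mathbb{CP}^{n-1}$ under $y\mapsto\bigoplus_j\sqrt{p_j}\,y^{\otimes j}$. Half the squared distance on $\tilde S$ is $\tilde u=f(\gamma)$, and $1-\gamma\le\tilde u\le Q(1-\gamma)$. Since $f'(1)=-Q$, the map is an embedding that multiplies the metric by $Q$. In particular, it preserves the uniform distribution.

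\emph{Reach and crowding.} On $[0,1]$ we have $|f''|\le|f''(1)|=2\sum_{j<n}jq_j\le2Q$. With $s=1-\gamma$, this gives $|f'|\ge Q(1-2s)$ and $f'^2\ge2Q|f'|-Q^2\ge Q^2(1-4s)$. By \eqref{eq:u},
\[
\tilde w^2=2f-2\gamma(1-\gamma)f'^2/Q\le2Qs\big(1-(1-s)(1-4s)\big)\le10Qs^2\le36\,\tilde u^2.
\]
So $\tilde S$ has reach at least $1/6$. Letting $s\to0$ in \eqref{eq:beta} gives $\psi\omega_d=2^{-n}$ and $\tilde\psi\omega_{d-2}=(2Q)^{1-n}$. Both manifolds thus have crowding at most $Cd$.

\emph{Distances.} Let $\gamma$ have the law \eqref{eq:beta} with $m=n-1$. Then $u:=(1-\gamma)^{1-1/n}$ has exactly the law of half the squared distance on $S$. In this coupling,
\[0\le u-\tilde u=(1-\gamma)\sum_{j\ge n}q_j\gamma^j\le q_n\gamma^n\le\frac{e}{n^2}\,e^{-n(1-\gamma)}.\]
In particular $u\le e(1-\gamma)+e/n^2$, so $n(1-\gamma)\ge nu/3-1/2$. Hence $u-\tilde u\le5n^{-2}e^{-nu/3}$. For $t\ge5/n^2$ we obtain
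\[1\le\tilde\rho_t(\tilde x)/\rho_t(x)=\EE\,e^{(u-\tilde u)/t}\le1+2\,\EE\,e^{-nu/3}.\]
Under $\EE$, the variable $u$ is a Gamma variable of shape $n$ and scale $t$, conditioned to be at most $1$. If $t\le1/(2n)$, this event has probability at least $1/2$ by Markov's inequality, and
\[\EE\,e^{-nu/3}\le2(1+nt/3)^{-n}\le2e^{-n^2t/4}.\]
The law of $u$ increases stochastically with $t$, so for larger $t$ the bound at $t=1/(2n)$ applies. The ratio is therefore at most $1+4\exp(-\frac14\min\{n^2t,n/2\})$.
\end{proof}

\section{Spatial algorithms}\label{app:spatial}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
For a unit vector $v\in\RR^D$ put $h(y)=v\cdot(y-x)$. By \eqref{eq:moments}, $v\cdot J_tv=\Var h/t$. By the Courant--Fischer theorem, it suffices to bound this variance above for $v\perp T_xS$ and below for $v\in T_xS$.

\emph{Preparation.} We have $|\nabla h|\le1$, and $\Hess h=\II\cdot v$ has operator norm at most $1$. Theorem~\ref{thm:main}(2) and \eqref{eq:range} give
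\begin{equation}\label{eq:r2}
\EE r^2=t\,\hat d_t\le2dt+32d^2t^2\le0.024.
\end{equation}
The measure defining $\EE$ is proportional to $e^{-W}\vol$, with $W=u/t-\log\psi$. By \eqref{eq:geom},
\begin{equation}\label{eq:BE}
\|t(\Ric+\Hess W)-g\|_{\rm op}\le u+0.03.
\end{equation}

Let $\Omega=\{y\in S:r\le1\}$. On $\Omega$ we have $|\nabla u|^2\ge\frac34r^2$ and $\Hess u\ge g/2$, so its boundary is smooth and locally convex. Along the unit-speed flow of $-\nabla u$, the distance $r$ decreases at rate at least $\sqrt3/2$. Every $y\in\Omega$ is thus joined to $x$ within $\Omega$ by a path of length at most $2r/\sqrt3$. In particular, $\Omega$ is connected.

\emph{Normal directions.} If $v\perp T_xS$, then $\nabla h(x)=0$. Integrating $\Hess h$ along these paths gives
\begin{equation}\label{eq:angle}
|\nabla h|^2\le\tfrac43r^2
\end{equation}
on $\Omega$. Outside $\Omega$ this inequality is trivial. By \eqref{eq:BE}, Fact~\ref{fact:poincare} applies on $\Omega$ with $K=0.47/t$. Let $\bar h=\EE[h\mid\Omega]$. Since $|\bar h|\le1$, we have $(h-\bar h)^2\le4r^4$ outside $\Omega$. Using \eqref{eq:r2} and Lemma~\ref{lem:tail},
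\[
\Var h\le\EE(h-\bar h)^2\le\frac{t}{0.47}\cdot\frac43\,\EE r^2+4t^3\le0.1\,t.
\]

\emph{Tangent directions.} The gradient $\nabla h(y)$ is the projection of $v$ onto $T_yS$. The spaces $T_xS$ and $T_yS$ have equal dimension, so \eqref{eq:angle} says that the squared sine of their largest principal angle is at most $\frac43r^2$. For $v\in T_xS$ it follows that
\[\EE|\nabla h|^2\ge1-\tfrac43\,\EE r^2\ge0.968.\]
Put $\mathcal L=\Delta_S-\nabla W\cdot\nabla$. Bochner's formula integrated over $S$, together with \eqref{eq:r2} and \eqref{eq:BE}, gives
\[
\EE(\mathcal Lh)^2=\EE\big[\|\Hess h\|_{\rm HS}^2+(\Ric+\Hess W)(\nabla h,\nabla h)\big]
\le d+\frac{1.03+\EE u}{t}\le\frac{1.06}{t}.
\]
Integration by parts gives $\EE|\nabla h|^2=-\EE[(h-\EE h)\,\mathcal Lh]$. By the Cauchy--Schwarz inequality,
\[\Var h\ge0.968^2\,t/1.06\ge0.8\,t.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
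Let $M=\lceil e^{n/20}\rceil$ and $a=n/100$. Let $Y,Y_1,\dots,Y_M$ be independent uniform points of $\Sph^n$, and write $\mathbf E$ for expectation over them. By Fact~\ref{fact:cap}, the $Y_i$ are $1$-separated with probability at least $1-M^2e^{-n/8}$, which exceeds $1/2$ for large $n$.

The Hilbert space valued map $\Psi(v)=\bigoplus_{j\ge0}v^{\otimes j}/\sqrt{j!}$ satisfies $\langle\Psi(v),\Psi(v')\rangle=e^{v\cdot v'}$. Put
\[R=\frac1M\sum_i\Psi(\sqrt a\,Y_i)-\mathbf E\,\Psi(\sqrt a\,Y).\]
Then $\mathbf E\|R\|^2\le e^a/M$. By Markov's inequality, some $1$-separated realization $F=\{Y_1,\dots,Y_M\}$ has $\|R\|^2\le4e^a/M$. For $|\xi|\le a$ and large $n$,
\begin{equation}\label{eq:soft}
\Big|\frac1M\sum_ie^{\xi\cdot Y_i}-\mathbf E\,e^{\xi\cdot Y}\Big|
=|\langle R,\Psi(\xi/\sqrt a)\rangle|\le\frac{2e^a}{\sqrt M}\le e^{-n/100}.
\end{equation}

Take $S=\Sph^d\times F$ and $\tilde S=\Sph^d\times\Sph^n$. Both have reach at least $1/2$. Their volumes are at most $e^{Cn}\omega_d$ and $e^{Cn}\omega_{d+n}$, the latter because $\omega_d\omega_n\le2^{(d+n)/2}\omega_{d+n}$. So both have crowding at most $Cn$. At a point $(z_1,z_2)\in\RR^{d+1}\times\RR^{n+1}$,
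\[\frac{\rho_t}{\tilde\rho_t}=\frac{M^{-1}\sum_ie^{z_2\cdot Y_i/t}}{\mathbf E\,e^{z_2\cdot Y/t}},\]
and the denominator is at least $1$ by Jensen's inequality. By \eqref{eq:soft}, the required bound holds on the set $\{|z_2|\le nt/100\}$.

For $nt\ge10^5$ this set contains $\{|z_2|\le1+2\sqrt{nt}\}$, and in particular the unit neighborhood of $\tilde S$. Its complement has $\tilde\rho_t$-probability at most the probability that a standard Gaussian vector in $\RR^{n+1}$ has norm above $2\sqrt n$. By Gaussian concentration, this is at most $\exp(-(2\sqrt n-\sqrt{n+1})^2/2)\le e^{-n/100}$.
\end{proof}

\end{document}
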